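# A sharp complexity threshold for B-stationarity of deterministic decomposition methods for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for mathematical programs with equilibrium constraints (MPECs) and affine constraint functions descend along one piece of the feasible set at a time. Giallombardo and Ralph proved that the accumulation points of their trust-search decomposition method are B-stationary under MPEC-LICQ and upper level strict complementarity (ULSC). We determine what it costs to remove ULSC. We consider deterministic methods whose objective values never increase and whose consecutive iterates share a piece. The solver, the selection rule, the memory and the trial points are arbitrary. Let $r\ge2$ and $q\ge2$, and suppose that a method reaches an $\varepsilon$-stationary point of a piece within $O(\varepsilon^{-q})$ evaluations, uniformly over objectives whose derivatives up to order $r-1$ are bounded by 1 and 1-Lipschitz. If $q\le(n-2)/r$, then on some problem in $n$ variables, with one complementarity pair and MPEC-LICQ everywhere, its iterates converge to a point that is not B-stationary. If $q>(n-2)/r$, then every compact feasible set satisfying MPEC-LICQ admits such a method with only B-stationary accumulation points. For Lipschitz gradients, the customary bound $O(\varepsilon^{-2})$ can therefore be combined with B-stationarity exactly when $n\le5$.

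**Key words.** MPEC, complementarity constraints, decomposition method, B-stationary, upper level strict complementarity, evaluation complexity, lower bound

**AMS subject classifications.** 90C30, 90C33, 90C60

## 1. Introduction

Our subject is the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad \min_{1\le j\le \ell}p_{ij}(x)=0\ \ (i=1,\dots,m_p),\qquad g(x)\le0,\qquad h(x)=0, \tag{1.1}
$$

where $p_{ij}$, $g$ and $h$ are affine. Its feasible set $\mathcal F$ is assumed throughout to be nonempty and compact.

Let $I$ be a set of pairs $(i,j)$ in which every $i$ occurs. The *piece* $\mathcal F_I$ is the polytope obtained by replacing the min-constraints with $p_{ij}=0$ on $I$ and $p_{ij}\ge0$ off $I$. A feasible point is *B-stationary* if it is stationary for $f$ on every piece that contains it [13, 18]. We call

$$
\Sigma=\{x\in\mathcal F:\ p_{ij}(x)=p_{ij'}(x)=0\text{ for some } i \text{ and some } j\ne j'\}
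$$

the *ridge*. A feasible point off the ridge lies on exactly one piece. MPEC-LICQ asks that the gradients of the active constraint functions be linearly independent. If it holds throughout $\mathcal F$, then $\dim\Sigma\le n-2$.

A decomposition method takes a descent step on a piece containing the current iterate and then selects a piece at the new iterate. Giallombardo and Ralph [6, Theorem 4.5] gave such a method whose accumulation points are M-stationary under MPEC-LICQ. They are B-stationary if ULSC also holds, that is, if no multiplier of an active function in a multi-active min-constraint vanishes. Without ULSC the iterates can approach the ridge and never reach it.

One might hope to repair this with a better solver or an occasional search of the ridge. We show that any deterministic repair within the decomposition framework has a cost that grows with the dimension, and we determine that cost.

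### 1.1. Development of the paper

Section 2 defines the class of methods and a class $\mathcal C_r$ of objectives with $r$ bounded derivatives. A method has *order $q$* if it reaches an $\varepsilon$-stationary point of some piece within $O(\varepsilon^{-q})$ evaluations, uniformly on $\mathcal C_r$. The two main results concern deterministic decomposition methods, with $r\ge2$ and $q\ge2$.

- **Lower bound (Theorem 3.5).** Let $n-2\ge qr$, and let the constraints be one complementarity pair and simple bounds. For every method of order $q$ there is an objective in $\mathcal C_r$ on which its iterates converge to a point that is not B-stationary.

- **Upper bound (Theorem 4.2).** If $\dim\Sigma<qr$, there is a method of order $q$ whose accumulation points are B-stationary for every objective in $\mathcal C_r$. No constraint qualification is needed.

The critical exponent is covered, on the side of impossibility. In particular, no exponent independent of $n$ allows ULSC to be dropped. The obstruction comes from the framework: on the same feasible set, order 2 and B-stationarity can be had together once either monotonicity or adjacency of pieces is given up (Proposition 2.4).

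The lower bound, proved in section 3, is a race. To change pieces the method must find a ridge point no higher than its current iterate. After $N$ evaluations, the ridge values it has seen can be kept about $N^{-r/(n-2)}$ above the minimum. Meanwhile the complexity guarantee forces the iterates down a valley that ends on the ridge. The main difficulty is that the valley must lead to its end point without revealing that point. We achieve this by hiding the exact distance of the valley floor from the ridge, so that the method learns the slope of the floor too late to use it. Section 4 shows that the method can win the race when $q$ is larger.

### 1.2. Brief literature review

Piecewise methods go back to [13], and selection of pieces by multipliers to [20]. Methods that solve each piece to stationarity [16, 19] fall outside our accounting, because one such solve may need infinitely many evaluations.

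Individual methods are known to fail without ULSC. Examples for sequential quadratic methods appear in [10, 12, 15]. Levin, Kileel and Boumal [11] studied the general phenomenon, under the name *apocalypse*, for methods based on tangent cones. These examples are the closest earlier work. Each defeats a specified method, and the examples in two variables are easily handled by inspecting the corner. We know of no earlier result that covers all decomposition methods of a given complexity. Lower bounds valid for all pivot rules of an active-set method are proved in [3], but they concern the number of steps on a polytope.

The known remedies look at pieces that do not contain the current iterate. They include $\epsilon$-active sets [4] (see the correction [5]), linearized complementarity subproblems [10], thresholded sampling of branches [9], and projection onto the whole feasible set [17, 21]. Theorem 3.5 shows that some such departure is necessary for a dimension-independent exponent.

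We borrow the resisting oracle and the volume argument for global minimization from Nemirovski and Yudin [14], and an extension formula from Hestenes [8]. Section 4 uses a model of covering type, as in Lipschitz global optimization [7], and a finite-length argument in the spirit of [1].

## 2. Decomposition methods and their evaluation complexity

Norms are Euclidean. For an integer $r\ge2$, let $\mathcal C_r$ consist of the functions $f:\mathbb R^n\to\mathbb R$ whose derivatives of orders $0,\dots,r-1$ are bounded by 1 and 1-Lipschitz. An *evaluation* returns these derivatives at a point of $\mathbb R^n$, which need not be feasible.

DEFINITION 2.1. *A* decomposition method *is a deterministic procedure that is given the constraints, $r$, and a point $x^0\in\mathcal F$. It evaluates $f$ first at $x^0$ and then at points of its choice. Between evaluations it may accept evaluated points as iterates $x^1,x^2,\dots$, subject to:*

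(D1) $f(x^{k+1})\le f(x^k)$;

(D2) *$x^k$ and $x^{k+1}$ lie on a common piece.*

Computation and memory are free. The definition covers the scheme **Decomp** of [6, §3.4] with any deterministic monotone feasible solver that uses such evaluations, and with any deterministic selection rule.

We measure stationarity by the value of the linear trust-region subproblem [2, Chapter 12],

$$
\chi_I(x)=\max\{-\nabla f(x)^\top s:\ x+s\in\mathcal F_I,\ |s|\le1\}\qquad(x\in\mathcal F_I).
$$

Let $\chi^-(x)$ and $\chi^+(x)$ be the least and greatest of these values over the pieces containing $x$. Thus $x$ is B-stationary if and only if $\chi^+(x)=0$.

DEFINITION 2.2. *A method has* order $q$ *if there is a constant $A$ with the following property. For all $f\in\mathcal C_r$, $x^0\in\mathcal F$ and $\varepsilon\in(0,1]$, it accepts an iterate with $\chi^-\le\varepsilon$ before making more than $A\varepsilon^{-q}$ evaluations. It is* B-convergent *if, for all such $f$ and $x^0$, every accumulation point of its iterates is B-stationary. The last term of a finite sequence counts as an accumulation point.*

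The constant $A$ may depend on $r$, $n$ and the constraints. Having finite order is a mild requirement.

PROPOSITION 2.3. *Suppose that each iteration started at a point with $\chi^->\varepsilon$ uses $O(\varepsilon^{-b})$ evaluations and decreases $f$ by at least $c\varepsilon^a$, uniformly on $\mathcal C_r$. Then the method has order $a+b$. The method* **TS⁺-MPEC** *of* [6] *has order $q$ for every $q>2$, whatever its selection rule.*

*Proof.* The first claim follows from $|f|\le1$. For the second, let $-V(\tau)$ be the optimal value of the linear subproblem with radius $\tau$. The method reduces $\tau$ geometrically from a fixed value until the actual decrease is a fixed fraction of $V(\tau)$ and the step length is at most $V(\tau)/\tau$. Scaling a maximizer for $\chi_I$ gives $V(\tau)\ge c\tau\chi_I(x)$, and the linearization error is $O(\tau^2)$. Both tests therefore hold once $\tau\le c'\chi_I(x)$. So the iteration uses $O(\log(2/\varepsilon))$ evaluations and decreases $f$ by at least $c''\varepsilon^2$. ∎

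The lower bound uses the following feasible set. Write $d=n-2\ge1$, $\sigma=d^{-1/2}$ and $x=(w,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and put

$$
\mathcal F_n=\{x:\ \min(w,y)=0,\ \ w\le1,\ \ y\le1,\ \ z\in[-\sigma,\sigma]^d\}. \tag{2.1}
$$

MPEC-LICQ holds at every point of $\mathcal F_n$.

PROPOSITION 2.4. *If either* (D1) *or* (D2) *is dropped, there is a B-convergent method of order 2 on $\mathcal F_n$, with $A$ independent of $n$.*

*Proof.* This is essentially the known analysis of projected gradient descent [17, 21]. Let $x^+$ be a projection of $x-\frac12\nabla f(x)$ onto $\mathcal F_n$. Then $f(x^+)\le f(x)-\frac12|x^+-x|^2$. Since $x^+$ is also the projection onto every piece containing it, $\chi^+(x^+)\le3|x^+-x|$. This gives order 2 and steps tending to zero. By continuity, an accumulation point $\bar x$ is a projection of $\bar x-\frac12\nabla f(\bar x)$ onto $\mathcal F_n$, hence B-stationary.

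This method satisfies (D1). To satisfy (D2) instead, insert the iterate $(0,0,z^+)$ whenever $x$ and $x^+$ share no piece. It lies within $|x^+-x|$ of $x^+$, so the accumulation points are unchanged. ∎

## 3. A lower bound for all decomposition methods

In this section $\mathcal F=\mathcal F_n$ and $d\ge2r$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $r$. The *germ* of a function at a point is its restriction to an unspecified neighborhood of that point.

### 3.1. Funnels

We need functions that slope towards a single zero whose position can be chosen gradually. Fix a smooth nondecreasing function $\beta$ with

$$
\beta=0 \text{ on } [0,1],\qquad \beta(t)=e^{-1/(t-1)} \text{ on } (1,5],\qquad \beta=1 \text{ on } [6,\infty).
$$

Note that $\beta'\ge\beta/16$ on $[0,5]$.

A sequence of *centers* in $\mathbb R$ or $\mathbb R^d$ satisfies $|c_{i+1}-c_i|\le2^{-i}/100$. It converges to a point $c_*$, and all later centers and $c_*$ lie within $2^{-i}/50$ of $c_i$. A sequence of *weights* satisfies $0<\mu_{i+1}\le2^{-r-1}\mu_i$. The associated *funnel* is

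$$
\Phi(z)=\sum_{i\ge0}\mu_i\,\beta(2^i|z-c_i|).
$$

LEMMA 3.1.

(i) *$\Phi$ is $C^r$, its derivatives up to order $r$ are bounded by $C\mu_0$, and it vanishes only at $c_*$. If $|z-c_j|\le2^{-j}$ for all $j<i$, then $\Phi(z)\le2\mu_i$.*

(ii) *If $0<|z-c_*|\le2$ and $\mathbf e=(z-c_*)/|z-c_*|$, then $\Phi(z)\le C\,\partial_{\mathbf e}\Phi(z)$.*

(iii) *If $|z-c_i|>7\cdot2^{-i}$, then $\Phi(z)\ge\mu_i$ and the germ of $\Phi$ at $z$ does not depend on the centers after $c_i$. Otherwise $\Phi(z)\le2\mu_{\max(i-2,0)}$.*

*Proof.* Part (i) follows by termwise differentiation and the definition of $\beta$. Put $t_j=2^j|z-c_j|$.

(ii) If $t_j>1$, then $|c_j-c_*|\le|z-c_j|/50$, so the cosine of the angle between $z-c_j$ and $\mathbf e$ exceeds $1/2$. Hence

$$
\partial_{\mathbf e}\Phi(z)\ge\tfrac12\sum_j\mu_j\beta'(t_j).
$$

Let $i$ be the least index with $t_i>1$. Since $t_0\le2.02$ and $|t_{j+1}-2t_j|\le0.02$, we have $t_i\le2.02$ and $t_{i+1}\in[1.98,4.06]$. Therefore

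$$
\Phi(z)\le\mu_i\beta(t_i)+2\mu_{i+1}\le C\big(\mu_i\beta'(t_i)+\mu_{i+1}\beta'(t_{i+1})\big).
$$

(iii) In the first case, $t_j>6$ for all $j\ge i$ on one neighborhood of $z$, so these terms are the constants $\mu_j$. In the second case, $t_j\le7/8+1/50<1$ for $j\le i-3$. ∎

### 3.2. A family of objective functions

Fix integers $1\le k_0<k_1<\cdots$, and weights $(\nu_l)$ and $(\mu_i)$ with

$$
\nu_0\le\bar\nu,\qquad 4\mu_i\le e^{-4k_i}, \tag{3.1}
$$

where $\bar\nu$ is a small constant specified below. Put $s_k=e^{-k/r}$. An objective is determined by three sequences:

- centers $(b_l)$ in $\mathbb R$ with $b_0=1/2$, whose limit we call $u_*$;
- centers $(c_i)$ in $\mathbb R^d$ with limit $\bar z\in[-\sigma/2,\sigma/2]^d$;
- closed sets $S_k\subset\mathbb R^d$, $k\ge k_0$, with $S_{k_i}\supset\{z:|z-c_i|\ge2^{-i}\}$.

Define closed sets

$$
E_{k_0}=S_{k_0},\qquad E_{k+1}=S_{k+1}\cup\{z:\operatorname{dist}(z,E_k)\le2s_k\}.
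$$

We call the data *admissible* if $\bar z$ belongs to no $E_k$. Every other point belongs to some $E_k$. The constants below are uniform over all these choices.

**The values on the ridge.** Mollify the indicator of the $s_k$-neighborhood of $E_k$ with a fixed kernel scaled to radius $s_k/2$. This gives $\omega_k:\mathbb R^d\to[0,1]$ that equals 1 within distance $s_k/2$ of $E_k$, vanishes beyond distance $3s_k/2$, and satisfies $|D^j\omega_k|\le Cs_k^{-j}$ for $j\le r$. For $z\ne\bar z$ put

$$
H(z)=k_0+\sum_{k\ge k_0}\big(1-\omega_k(z)\big).
$$

If $z\in E_k$, then all $\omega_j$ with $j\ge k$ equal 1 on one neighborhood of $z$, so that

$$
H=k_0+\sum_{k_0\le j<k}(1-\omega_j)\le k\quad\text{near } z. \tag{3.2}
$$

If $k>k_0$ is the least index with $z\in E_k$, then $H=k-\omega_{k-1}$ near $z$. Consequently $H(z)\to\infty$ as $z\to\bar z$, and

$$
|D^jH|\le C\lambda^j\quad(1\le j\le r),\qquad\text{where }\lambda=e^{H/r}. \tag{3.3}
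$$

**The floor of the valley.** Let $m$ be the funnel with centers $(c_i)$ and weights $(\mu_i)$. For $z\ne\bar z$, let $i$ be the least index with $|z-c_i|>2^{-i}$. Then $m(z)\le2\mu_i$ and $H(z)\le k_i$, so (3.1) gives

$$
2m\le e^{-4H}. \tag{3.4}
$$

**The cross-section of the valley.** Fix a smooth function $\varphi_0$ on $[0,\infty)$ such that:

- $\varphi_0(0)=1$, and $\varphi_0(u)=u$ for $u\ge0.9$;
- $\varphi_0=0$ on $[0.45,0.55]$, with $\varphi_0'<0$ to the left of this interval and $\varphi_0'>0$ to its right;
- $\varphi_0\le C|\varphi_0'|$ on $[0,1]$.

The last condition is met by using translates of $e^{-1/t}$ next to the interval. Fix also a smooth cutoff $\zeta$ with values in $[0,1]$ that equals 1 on $[0.3,0.7]$ and vanishes outside $(0.2,0.8)$. Let $\Phi_b$ be the funnel with centers $(b_l)$ and weights $(\nu_l)$, and set

$$
\varphi=\varphi_0+\zeta\Phi_b.
$$

Note that $u_*\in[0.48,0.52]$. On $[0.3,0.7]$ the derivatives of the two summands never have opposite signs, and Lemma 3.1(ii) applies. On the rest of $[0,1]$, both $\varphi_0$ and $|\varphi_0'|$ are bounded below, while $\zeta\Phi_b$ is $O(\bar\nu)$ in $C^1$. For small $\bar\nu$ we therefore have $\varphi\ge\Phi_b$ on $[0,\infty)$, and

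$$
(u-u_*)\varphi'(u)\ge0,\qquad \varphi(u)\le C|\varphi'(u)|,\qquad 0\le\varphi(u)\le1\qquad(0\le u\le1). \tag{3.5}
$$

**Assembly.** Choose a smooth, convex, nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi(t)=t$ for $t\ge2$. Define a smooth maximum by $\Psi(a,b)=b\,\psi(a/b)$ for $b>0$ and $\Psi(a,0)=a$. It is homogeneous of degree one and smooth on the closed quadrant minus the origin. Its partial derivatives $\Psi_1,\Psi_2$ are nonnegative, and

$$
\max(a,b)\le\Psi(a,b)\le\max(a,2b),\qquad \Psi(a,b)=a\ \text{ if } a\ge2b.
$$

For $y\ge0$ and $z\ne\bar z$ put

$$
u=yH(z),\qquad v_0=\frac{\varphi(u)}{H(z)},\qquad v=\Psi\big(v_0,m(z)\big),
$$

and put $v(y,\bar z)=y$. Finally let

$$
T=1/v,\qquad G=e^{-T},
$$

with $G(0,\bar z)=0$. By (3.4),

$$
v=y\ \text{ if } u\ge0.9,\qquad\qquad T(0,z)=H(z)\ \text{ if } z\ne\bar z. \tag{3.6}
$$

Extend $G$ to $y<0$ by the reflection [8]

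$$
G(y,z)=\sum_{l=1}^r\gamma_l\,G(-ly,z),\qquad\text{where }\ \sum_{l=1}^r\gamma_l(-l)^j=1\quad(0\le j<r).
$$

The objective is

$$
f(w,y,z)=\kappa\,\big(G(y,z)-\sin w\big). \tag{3.7}
$$

LEMMA 3.2. *There is $\kappa=\kappa(d,r)>0$ such that $f\in\mathcal C_r$ for all admissible data. Moreover $\nabla G(0,\bar z)=0$.*

*Proof.* Where $u>0.9$, and near each point $(y,\bar z)$ with $y>0$, we have $G=e^{-1/y}$. Its derivatives are bounded and tend to zero with $y$.

Now let $0\le u<1$ and $1\le j\le r$. By homogeneity,

$$
T=H\Theta,\qquad \Theta=\frac1{\Psi(\varphi(u),\,mH)},
$$

and $\Theta\ge1$ because $\varphi\le1$ and $2mH\le1$. We have $y\le1/H$, $m\le1/H$ and $H^2\le C\lambda$, and the derivatives of $m$ are bounded. So (3.3) and the product rule give

$$
|D^ju|+|D^j(mH)|\le C\lambda^j/H.
$$

The same bound holds for $\varphi(u)$. By homogeneity, the derivatives of order $l$ of $1/\Psi$ are bounded by $C\Psi^{-l-1}$. The chain rule now yields, in turn,

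$$
|D^j\Theta|\le C\Theta^{j+1}\lambda^j/H,\qquad |D^jT|\le C\Theta^{j+1}\lambda^j,\qquad |D^jG|\le Ce^{-H\Theta}\Theta^{2j}\lambda^j.
$$

Since $H\Theta\ge H+\Theta-1$, we obtain

$$
|D^jG|\le Ce^{-H(1-j/r)},
$$

which also holds for $j=0$.

Thus the derivatives up to order $r$ are bounded on the half-space $y\ge0$ minus the point $(0,\bar z)$, and those of order less than $r$ tend to zero at that point. It follows that the derivatives up to order $r-1$ exist, are bounded and are Lipschitz on the half-space. The reflection preserves these properties. ∎

The next lemma says that an iterate can be nearly stationary only if it is very low.

LEMMA 3.3. *There is $\gamma=\gamma(d,r)>0$ such that, for all admissible data and all $x=(0,y,z)\in\mathcal F_n$ with $y>0$,*

$$
\chi^-(x)\ge\gamma\,e^{-T}T^{3/4}.
$$

*Proof.* The only piece containing $x$ is $\{w=0\}$. Put $X=\chi^-(x)/(\kappa GT^2)$. Since $\nabla G=GT^2\nabla v$, the number $X$ bounds the linearized decrease of $v$ along any feasible step of length at most 1. It suffices to prove $X\ge cv^{5/4}$. Note that $v\le1$ on $\mathcal F_n$.

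If $z=\bar z$ or $u\ge1$, then $v=y$, and the step to $y=0$ gives $X\ge v$.

Let $z\ne\bar z$ and $u<1$. Then $\partial_yv=\Psi_1\varphi'(u)$. By (3.5) and $u_*\in[0.48,0.52]$, a downhill step in $y$ of length $1/(3H)$ is feasible. Hence

$$
\Psi_1|\varphi'(u)|\le3HX,\qquad \Psi_1v_0\le CX. \tag{3.8}
$$

If $v_0\ge2m$, then $v=\Psi_1v_0$ and we are done.

Otherwise let $\mathbf e=(z-\bar z)/|z-\bar z|$. The step $-\frac\sigma2\mathbf e$ in $z$ is feasible: it ends either on the segment $[z,\bar z]$ or within $\sigma/2$ of $\bar z$. So $\partial_{\mathbf e}v\le CX$. On the other hand,

$$
\partial_{\mathbf e}v=\Psi_1\,(\varphi-u\varphi')\,\partial_{\mathbf e}(1/H)+\Psi_2\,\partial_{\mathbf e}m .
$$

By (3.3), (3.5) and (3.8), the first term is at most $C\lambda X$ in absolute value. Lemma 3.1(ii) then gives $\Psi_2m\le C\lambda X$. By Euler's identity,

$$
v=\Psi_1v_0+\Psi_2m\le C\lambda X.
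$$

In this case $v\le2m\le e^{-4H}$, so $\lambda\le v^{-1/4}$. ∎

### 3.3. Choosing the objective during the run

Divide the evaluations into consecutive *phases* $k=k_0,k_0+1,\dots$, where phase $k$ consists of

$$
N_k=\lceil e^{kd/r}k^{-5/4}\rceil
$$

evaluations. If the method stops evaluating, we complete the phases with repeated evaluations at $x^0$.

Put $\Lambda=2/(1-e^{-1/r})$. To an evaluation at $(w,y,z)$ in phase $k$ attach the open ball with center $z$ and radius $\Lambda s_k$. Since $\sum_kN_ks_k^d<\infty$, we can fix $k_0<k_1<\cdots$, depending only on $d$ and $r$, such that

- the balls of all phases $k\ge k_i$ have total volume at most $2^{-i-2}(2^{-i}\sigma/100)^d$;
- $\Lambda s_{k_i}\le2^{-i-1}$.

Let $n_i$ be the number of evaluations before phase $k_{i+1}$. Given $\nu_0\le\bar\nu$, put $\nu_l=2^{-(r+1)l}\nu_0$ and choose weights $(\mu_i)$ that satisfy (3.1) and

$$
4\mu_i<\nu_{10rn_{i+2}}\big/k_{i+3}. \tag{3.9}
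$$

The starting point is $x^0=(0,\,1/(2k_0),\,0)$.

PROPOSITION 3.4. *For every decomposition method and every $\nu_0\in(0,\bar\nu]$ there are admissible data with the following properties. When the method is applied to* (3.7) *from $x^0$, each point $(w,0,z)$ evaluated in phase $k$ has $T(0,z)\le k$. Moreover $T(x^0)\ge1/(2\nu_0)$.*

*Proof.* We choose the data as the run proceeds. We then check that each answer is independent of later choices, and that the completed data are admissible.

*The sets $S_k$ and the centers $c_i$.* Let $S_k$ consist of the $z$-components of the evaluations of phase $k$, together with $\{z:|z-c_i|\ge2^{-i}\}$ if $k=k_i$.

Let $K_0=[-\sigma/200,\sigma/200]^d$. At the start of phase $k_i$, $i\ge1$, split $K_{i-1}$ into $2^d$ equal closed cubes. Let $K_i$ be one whose intersection with the union of the balls attached so far has least volume. Let $c_i$ be the center of $K_i$. As $K_i$ has diameter $2^{-i}/100$, these points form a sequence of centers.

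*The centers $b_l$.* Consider evaluation number $t$, made at $(w,y,z)$ in phase $k$, where $k_i\le k<k_{i+1}$. Because $z\in E_k$, equation (3.2) shows that $H(z)\le k$ and that the germ of $H$ at $z$ is determined by the completed phases.

The answer depends only on the germs of $v$, within the half-space, at the $r$ *probes* $(j|y|,z)$, $1\le j\le r$. We process these one at a time. Suppose that $b_0,\dots,b_l$ have been chosen, and let $u$ be the value belonging to the next probe. Set

$$
b_{l+1}=\dots=b_{l+10}=b_l\pm2^{-l}/100,
$$

with the sign that moves away from $u$. Then

$$
|u-b_{l+10}|\ge2^{-l}/100>7\cdot2^{-l-10}.
$$

By Lemma 3.1(iii), the germ of $\varphi$ at $u$ is now determined, and $\varphi(u)\ge\nu_{10rt}$. So the germ of $v_0$ at the probe is determined, and

$$
v_0\ge\nu_{10rn_i}/k_{i+1}.
$$

*Independence of later choices.* If $|z-c_i|>7\cdot2^{-i}$, the germ of $m$ at $z$ is determined by Lemma 3.1(iii). Otherwise that lemma and (3.9) give

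$$
2m(z)\le4\mu_{\max(i-2,0)}<v_0
$$

however the centers are continued. Then $v=v_0$ near the probe. In both cases the answer is determined by the choices already made.

*Admissibility.* Passing from $K_{i-1}$ to $K_i$ does not increase the fraction of the cube covered by balls. The phases $k_i,\dots,k_{i+1}-1$ add at most $2^{-i-2}$ to this fraction. So it never exceeds $1/2$.

The parts of the cubes $K_i$ left uncovered before phase $k_{i+1}$ are therefore nonempty, compact and nested. Their common point is $\bar z$, which thus lies in no ball. Its distance from $\{z:|z-c_i|\ge2^{-i}\}$ is at least $2^{-i-1}$. Hence $\operatorname{dist}(\bar z,S_k)\ge\Lambda s_k$ for every $k$. But each point of $E_l$ lies, for some $k\le l$, within distance $2\sum_{k\le j<l}s_j<\Lambda s_k$ of $S_k$. So $\bar z\notin E_l$.

The first assertion now follows from (3.6) and $H(z)\le k$. At $x^0$ we have $H=k_0$ and $u=1/2$. Hence $v\le\max(2\nu_0,4\mu_0)=2\nu_0$, which is the second assertion. ∎

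The proof determines the whole germ of $f$ at each evaluated point. The result below therefore also holds for oracles that return more local information.

### 3.4. Convergence to a point that is not B-stationary

THEOREM 3.5. *Let $r\ge2$, $q\ge2$ and $n-2\ge qr$. For every decomposition method of order $q$ on $\mathcal F_n$ there are $f\in\mathcal C_r$ and $x^0\in\mathcal F_n$ such that the iterates converge to a point that is M-stationary but not B-stationary.*

*Proof.* Since $q\le d/r$, the method has order $d/r$, with some constant $A$. Put

$$
\varepsilon_k=(A/N_k)^{r/d}.
$$

As $r/d\le1/2$, we have $\varepsilon_k\le A^{r/d}e^{-k}k^{5/8}$. So there is $k_*\ge k_0$ such that

$$
\varepsilon_k<\min\{1,\ \gamma e^{-k-1}(k+1)^{3/4}\}\qquad(k>k_*), \tag{3.10}
$$

where $\gamma$ is the constant of Lemma 3.3. Choose $\nu_0<1/(2k_*+2)$ and take $f$ from Proposition 3.4. Then $T(x^0)>k_*+1$.

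Let $\mathcal A_k$ be the set of iterates accepted before the first evaluation of phase $k+1$. We prove by induction that

> every member of $\mathcal A_k$ has $w=0<y$, and some member has $T>k+1$.

The induction starts from $\mathcal A_{k_0-1}=\{x^0\}$.

Assume the claim for $k-1$. On the piece $\{w=0\}$, condition (D1) says that $T$ never decreases. So the iterate current at the start of phase $k$ has $w=0<y$ and $T>k$. Its successor has $w=0$ by (D2), and $T>k$ by (D1). If the successor belongs to $\mathcal A_k$, it was evaluated in a phase no later than $k$. It cannot then have $y=0$, by Proposition 3.4. Repeating this argument proves the first half of the claim.

For $k\le k_*$, the second half holds because $T(x^0)>k_*+1$. For $k>k_*$, we have $A\varepsilon_k^{-d/r}=N_k$, so $\mathcal A_k$ contains an iterate with $\chi^-\le\varepsilon_k$. The function $e^{-T}T^{3/4}$ is decreasing for $T\ge1$. Lemma 3.3 and (3.10) therefore force $T>k+1$ at that iterate. This completes the induction.

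Thus $w=0$ and $v\to0$ along the iterates. Since $v\ge m$, we have $z\to\bar z$. By (3.6), $y\le\max(v,1/H)$, where $1/H(\bar z)$ is read as 0. So $y\to0$, and the iterates converge to $(0,0,\bar z)$.

At this point $\nabla f=(-\kappa,0,0)$. The multipliers of the complementarity pair are $-\kappa$ and $0$, so the point is M-stationary and ULSC fails. Increasing $w$ is a feasible descent direction, so the point is not B-stationary. ∎

REMARK 3.6. By Proposition 2.3, the theorem applies to **TS⁺-MPEC** with any deterministic selection rule when $r=2$ and $n\ge7$. Now add any deterministic procedure that respects (D1) and (D2) and uses $O(\varepsilon^{-b})$ evaluations, $b>0$, in iterations with $\chi^->\varepsilon$. It may use higher derivatives, nonmonotone trial sequences or searches on other pieces. The resulting method still fails once $n\ge(2+b)r+2$.

## 4. A B-convergent decomposition method above the threshold

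We return to a general compact feasible set. Let $q\ge2$, and let $d$ now be any nonnegative integer with $\dim\Sigma\le d<qr$. Constants may depend on the constraints, $r$ and $q$.

### 4.1. The method

Choose $\theta>1$ with $\theta d/r<q$, and put

$$
\varepsilon_j=2^{-j},\qquad \delta_j=\varepsilon_j^{\theta/r},\qquad \Delta=\max(1,\operatorname{diam}\mathcal F).
$$

The ridge is a finite union of polytopes. So its intersection with a ball of radius $R$ has an $R\delta_j$-net with at most $C\delta_j^{-d}$ points.

Let $\mathcal E$ be the set of points evaluated so far, and let $P_a$ be the Taylor polynomial of degree $r-1$ at $a$. The method keeps the model

$$
\hat f(x)=\min_{a\in\mathcal E}\big(P_a(x)+|x-a|^r\big).
$$

It is continuous, and Taylor's theorem gives

$$
f(x)\le\hat f(x)\le f(x)+2\operatorname{dist}(x,\mathcal E)^r. \tag{4.1}
$$

A point $x'$ is *reachable* from $x$ if the two points share a piece and $\hat f(x')\le f(x)$. An evaluated feasible point is reachable from itself.

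ALGORITHM 4.1. *Fix a dense sequence in $\mathcal F$ and a rule for breaking ties. For $j=1,2,\dots$, carry out round $j$ as follows. The current iterate is $x$, and $a_j$ denotes its value at the start of the round.*

1. *Evaluate $f$ at the $j$th point of the dense sequence. For each $R\in\{\Delta,\Delta/2,\dots,2^{-j}\Delta\}$, evaluate $f$ on an $R\delta_j$-net of $\{x'\in\Sigma:|x'-a_j|\le R\}$ of the size above.*

2. *Minimize $\hat f(x'')$ over pairs $(x',x'')$ such that $x'$ is reachable from $x$ and $x''$ shares a piece with $x'$. If the minimum is at most $f(x)-\varepsilon_j$, make a* jump: *evaluate both points, accept the* corner *$x'$, and then accept the one of $x',x''$ with the smaller value of $f$. After a jump, repeat step 2.*

3. *If $\chi^+(x)>\varepsilon_j$, let $s$ be a step attaining $\chi^+(x)$, evaluate and accept $x+\varepsilon_js$, and return to step 2. Otherwise end the round.*

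The minimum in step 2 exists by compactness, and (4.1) shows that a jump satisfies (D1). We count only evaluations. Step 2 is a global problem for the model, and the algorithm is not proposed for practical use.

### 4.2. Global convergence analysis

THEOREM 4.2. *Let $r\ge2$, $q\ge2$ and $\dim\Sigma<qr$. Then Algorithm 4.1 is a B-convergent decomposition method of order $q$. The complexity bound holds even with $\chi^+$ in place of $\chi^-$.*

*Proof.* In round $j$, a jump decreases $f$ by at least $\varepsilon_j$. A move in step 3 has length at most $\varepsilon_j$ and decreases $f$ by at least $\varepsilon_j^2/2$, because $\nabla f$ is 1-Lipschitz. So the round uses at most

$$
C\varepsilon_j^{-2}+C(j+1)\varepsilon_j^{-\theta d/r}=O(\varepsilon_j^{-q})
$$

evaluations and ends with $\chi^+\le\varepsilon_j$. Summing over the rounds gives order $q$. If the sequence of iterates is finite, its last term has $\chi^+=0$.

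Suppose that the sequence is infinite and has an accumulation point $\bar x$ that is not B-stationary. The values of $f$ decrease to $f_*=f(\bar x)$. Some piece $Q$ contains both $\bar x$ and a point $\tilde x$ with $f(\tilde x)<f_*$. Let $U$ be a ball about $\bar x$ that meets only pieces containing $\bar x$.

*No point of $Q$ is reachable in late rounds.* By density and (4.1), $\hat f(\tilde x)<f_*-\varepsilon_j$ throughout round $j$ when $j$ is large. If some $x'\in Q$ were reachable at step 2, the pair $(x',\tilde x)$ would be a candidate. A jump would then take $f$ below $f_*$, which is impossible.

Every iterate is either a corner or a point at which step 2 is executed. In both cases it is reachable at some execution of step 2. So late iterates avoid $Q$. This implies $\bar x\in\Sigma$, for otherwise $U\cap\mathcal F\subset Q$.

*A bound on the remaining decrease.* The smallest radius $R\ge|a_j-\bar x|$ used in step 1 satisfies $R\le2|a_j-\bar x|+\Delta\varepsilon_j$. By (4.1), $\hat f(\bar x)\le f_*+\eta_j$ after step 1, where

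$$
\eta_j=C\,(|a_j-\bar x|+\varepsilon_j)^r\,\varepsilon_j^{\theta}=O(\varepsilon_j^\theta).
$$

Let step 2 be executed, in a late round $j$, at a point $x$ that shares a piece with $\bar x$. Since $\bar x\in Q$ is not reachable from $x$,

$$
f(x)-f_*<\eta_j. \tag{4.2}
$$

*The iterates converge.* For large $j$ we have $\eta_j<\varepsilon_j$, so no jump starts from such a point $x$. A corner in $U$ would share with the start of its jump a piece containing $\bar x$. Hence no late corner lies in $U$, and each late iterate in $U$ is left by step 3.

By (4.2), round $j$ has at most $2\eta_j/\varepsilon_j^2$ moves starting in $U$. Their total length is at most $2\eta_j/\varepsilon_j=O(\varepsilon_j^{\theta-1})$, which is summable in $j$. Since $\bar x$ is an accumulation point, the iterates eventually remain in $U$ and converge to $\bar x$.

*The iterates stop.* Let $L_j$ be the total length of the moves in rounds $j,j+1,\dots$. Then $L_j\to0$, and $|a_i-\bar x|\le L_j$ for $i\ge j$. For large $j$,

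$$
L_j\le\sum_{i\ge j}\frac{2\eta_i}{\varepsilon_i}\le C(L_j+\varepsilon_j)^r\varepsilon_j^{\theta-1}\le\tfrac12(L_j+\varepsilon_j).
$$

Thus $L_j\le\varepsilon_j$, and so $\eta_j=O(\varepsilon_j^{r+\theta})$. For large $j$ this is less than $\varepsilon_j^2/2$, the least decrease produced by a move. By (4.2), no further move occurs. This contradicts the assumption that the sequence is infinite. ∎

Combining Theorems 3.5 and 4.2 gives the threshold.

COROLLARY 4.3. *Let $n\ge3$, $r\ge2$ and $q\ge2$. The following are equivalent.*

(i) *Every system of constraints* (1.1) *in $\mathbb R^n$ with a nonempty compact feasible set, on which MPEC-LICQ holds everywhere, admits a B-convergent decomposition method of order $q$.*

(ii) *The set $\mathcal F_n$ admits such a method.*

(iii) $q>(n-2)/r$.

*For $r=q=2$, these statements hold exactly when $n\le5$.*

## 5. Conclusion

ULSC can be removed from the convergence theorem of [6] without leaving the class of deterministic decomposition methods. The exact price, for $q\ge2$, is an evaluation exponent $q$ greater than $(n-2)/r$. The price is paid in the worst-case time needed to become approximately stationary on a single piece, a task that on its own takes $O(\varepsilon^{-2})$ evaluations in every dimension. One complementarity pair is enough to force it. On that feasible set it disappears as soon as the method may increase the objective or step directly to a nonadjacent piece.

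The lower bound uses determinism, nonconvex objectives and finite smoothness. The corresponding threshold for randomized methods remains open.
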